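# Submodular functions in polynomial time: multiplicative learning without a Lipschitz bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that non-negative submodular functions can be learned from uniform random examples, within any fixed factor $1+\gamma$ on all but an $\varepsilon$ fraction of inputs, in time polynomial in the dimension and in $1/\varepsilon$. The target need not be monotone or Lipschitz. The best previous running time was exponential in $1/\varepsilon^2$. The result holds for every product distribution whose marginals are bounded away from $0$ and $1$. We also determine the cost of small marginals. For monotone targets and marginals at least $p$, time $\mathrm{poly}(n)\,p^{-O(\log(1/\varepsilon))}$ suffices, and for small fixed $\gamma$ every statistical query learner has complexity $p^{-\Omega(\log(1/\varepsilon))}$. Our main tool is a procedure which either certifies that an exponential moment of the target is small or finds a coordinate with a large marginal value.

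## 1 Introduction

Submodular functions model diminishing returns, and learning them from random examples has been studied since the work of Balcan and Harvey (2018), first presented in 2011. In their PMAC model, a learner must predict the target within a multiplicative factor on all but an $\varepsilon$ fraction of inputs. An efficient learner does so in time polynomial in the dimension $n$ and in $1/\varepsilon$. Under arbitrary distributions they show that a factor $\tilde\Omega(n^{1/3})$ is unavoidable. This leaves a basic question: *can a constant factor be achieved efficiently under product distributions, or at least under the uniform distribution?*

Three partial answers are known. Balcan and Harvey obtain a factor $O(\log(1/\varepsilon))$ for monotone $1$-Lipschitz targets whose non-zero values are at least $1$. Feldman and Kothari (2014) obtain $1+\gamma$ in polynomial time under the uniform distribution, for the subclass of coverage functions. Feldman and Vondrák (2016) obtain $1+\gamma$ for all non-negative submodular functions under the uniform distribution, in time $\tilde O(n^2)\,2^{\tilde O(1/(\gamma\varepsilon)^2)}$. As far as we know, the question has remained open for every constant factor, even for monotone targets.

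A submodular function with small marginal values is concentrated, so it is natural to branch on coordinates with large marginal values. The difficulty is to find them. A marginal value may be large only on a rare event, and random examples almost never contain two neighbouring points. We detect such coordinates by reweighting each example by $e^{-\lambda f(x)}$. The reweighted distribution is positively associated. We show that if it changes the mean of $f$, then this is visible in its first two moments. A local search over product distributions turns that signal into a coordinate on which to branch.

**We make two contributions.** (i) We answer the question positively for the uniform distribution, and for all product distributions with marginals bounded away from $0$ and $1$. The running time is $n^{O(1)}(1/\varepsilon)^{O(\gamma^{-5})}$ (Theorem 5.7). (ii) For monotone targets and small fixed $\gamma$, we show that the exponent of $1/\varepsilon$ is of order $\log(1/p)$, where $p$ is the smallest marginal. The upper bound is Theorem 4.2. The lower bound, Theorem 6.1, holds for statistical query learners. In that model it rules out an extension of (i) to all product distributions.

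**Outline.** Section 2 fixes notation. Section 3 compares the mean of a submodular function under a product measure and under a reweighted measure. Section 4 treats monotone targets, for which first moments suffice. Section 5 gives the general learner, and Section 6 the lower bound. Appendix A discusses the closest earlier results, and Appendix B contains two longer proofs.

## 2 Notation

For $f:\{0,1\}^n\to\mathbb R$, let $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$. The function is *submodular* if every $\partial_if$ is non-increasing in $x$, and *monotone* if every $\partial_i f$ is non-negative. Throughout, $f$ is non-negative and submodular, and $M$ is any number with $f\le M$. The Lipschitz constant of coordinate $i$ is
$$L_i=\max_x|\partial_if(x)|=\max\{\partial_if(\mathbf 0),\,-\partial_if(\mathbf 1)\}.$$

Let $\mu_z$ be the product distribution with mean $z\in[0,1]^n$. The multilinear extension $F(z)=\mathbb E_{\mu_z}f$ has non-positive second partial derivatives. The data distribution is $\mu=\mu_\pi$ with $\pi\in(0,1)^n$. The symbols $\mathbb E$ and $\mathbb P$ refer to $\mu$, and $m=\mathbb Ef$. For $p\in(0,1/2]$, we call $\mu$ *$p$-balanced* if $\pi\in[p,1-p]^n$. We write $C_p$ for a quantity bounded by $p^{-O(1)}$, which may change between occurrences.

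Fixing some coordinates gives a *subcube*. On a subcube, $f$ is still submodular and the conditional distribution is still a product. At a node of a decision tree, all the notation above refers to the subcube of that node.

**Definition 2.1.** Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2]$. A function $h$ is a *$(\gamma,\varepsilon)$-approximation* of $f$ if
$$\mathbb P\big(f(x)\le h(x)\le(1+\gamma)f(x)\big)\ge1-\varepsilon .$$

The learner receives independent examples $(x,f(x))$ with $x\sim\mu$, and may fail with probability $\delta\le1/2$. Arithmetic has unit cost. We assume that $\pi$ is known; Remark 5.8 removes this assumption.

For $\lambda\in\mathbb R$, define the logarithmic exponential moment $\psi(\lambda)=\log\mathbb Ee^{\lambda(f-m)}$. Let $\nu_\lambda$ have density $\rho_\lambda=e^{\lambda f}/\mathbb Ee^{\lambda f}$ with respect to $\mu$. Directly from the definitions,
$$\psi(\lambda)=\lambda(\mathbb E_{\nu_\lambda}f-m)-\mathrm{KL}(\nu_\lambda\|\mu)\le\lambda(\mathbb E_{\nu_\lambda}f-m),\tag{1}$$
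$$|\partial_ie^{\lambda f}|\le(e^{|\lambda|L_i}-1)\,e^{\lambda f}\quad\text{pointwise.}\tag{2}$$

We need two known results.

**Theorem 2.2** (Fortuin, Kasteleyn and Ginibre, 1971). *Let $\nu$ be a positive probability measure on $\{0,1\}^n$ with $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$ for all $x,y$. Then $\nu$ is positively associated: $\mathrm{Cov}_\nu(g,h)\ge0$ for all non-decreasing $g,h$.*

By submodularity, this applies to the measure proportional to $e^{-\lambda f}\mu_z$, for any $\lambda\ge0$ and $z\in(0,1)^n$.

**Lemma 2.3** (adapted from Feige, Mirrokni and Vondrák, 2011). *If $\mu$ is $p$-balanced, then $m\ge p^2\max f$.*

**Proof.** Let $x^*$ maximise $f$, and let $z=x^*\wedge\pi$. The function $F$ is concave along any direction whose entries share a sign. The point $w=x^*+(z-x^*)/(1-p)$ lies in $[0,1]^n$, and $z=px^*+(1-p)w$. Hence $F(z)\ge pF(x^*)$. The same argument in the direction $\pi-z\ge0$ gives $F(\pi)\ge pF(z)$. ∎

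## 3 Exponential moment via a linear representation

By (1), we can bound $\psi$ by controlling how much a change of measure moves the mean of $f$. To do so we write $f-m$ as a linear form with bounded, variable coefficients. Let $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and set
$$v_i(x)=\int_0^1\partial_iF\big(\pi+t(x-\pi)\big)\,dt,$$
$$\varphi_i^+=\int_0^1\big(\partial_iF(t\pi)\big)_+dt,\qquad\varphi_i^-=\int_0^1\big(\partial_iF(\pi+t(\mathbf 1-\pi))\big)_-dt,\qquad\varphi_i=\varphi_i^++\varphi_i^- .$$
The weights $\varphi_i$ are variants of the diagonal formula for the Shapley value (Owen, 1972).

**Lemma 3.1.** *The function $v_i$ does not depend on $x_i$, and:*

- *(a) $f(x)-m=\sum_i(x_i-\pi_i)v_i(x)$;*
- *(b) $-\varphi_i^-\le v_i\le\varphi_i^+$;*
- *(c) $|\partial_jv_i|\le\min(\varphi_i,\varphi_j)$ for $j\ne i$;*
- *(d) $\sum_i\pi_i\varphi_i^+\le M$ and $\sum_i(1-\pi_i)\varphi_i^-\le M$.*

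**Proof.** The first claim follows from multilinearity, and (a) is the fundamental theorem of calculus. For (b), note that $\partial_iF$ is non-increasing and
$$(1-t)\pi\le\pi+t(x-\pi)\le\pi+t(\mathbf 1-\pi).$$
Part (b) gives $|\partial_jv_i|\le\varphi_i$. Part (c) then follows from the symmetry
$$\partial_jv_i(x)=\int_0^1t\,\partial_i\partial_jF\big(\pi+t(x-\pi)\big)\,dt=\partial_iv_j(x).$$

For (d), the map $t\mapsto\partial_iF(t\pi)$ is non-increasing. Choose $t_i\in[0,1]$ such that it is positive for $t<t_i$ and non-positive for $t>t_i$. Let $y_i(t)=\pi_i\min(t,t_i)$. Since $y(t)\le t\pi$, for all but finitely many $t$ we have
$$\frac d{dt}F(y(t))=\sum_{i:\,t<t_i}\pi_i\,\partial_iF(y(t))\ge\sum_i\pi_i\big(\partial_iF(t\pi)\big)_+ .$$
Integrating gives $\sum_i\pi_i\varphi_i^+\le F(y(1))-F(\mathbf 0)\le M$. The second inequality is the first one applied to $f(\mathbf 1-x)$ and $\mathbf 1-\pi$. ∎

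If $\nu$ has density $\rho$ with respect to $\mu$, then (a) yields
$$\mathbb E_\nu f-m=\sum_i\pi_i(1-\pi_i)\,\mathbb E[v_i\,\partial_i\rho].\tag{3}$$
This is a covariance representation of the kind used by Bobkov, Götze and Houdré (2001).

The next theorem is the key estimate. It involves neither the dimension nor the Lipschitz constants.

**Theorem 3.2.** *Let $\mu$ be $p$-balanced and let $\nu$ be positively associated. Let $b=\max_i|\mathbb E_\nu x_i-\pi_i|$. Let $\Lambda$ be the largest eigenvalue of the matrix $\Gamma$ with $\Gamma_{ii}=0$ and $\Gamma_{ij}=\mathrm{Cov}_\nu(x_i,x_j)$ for $i\neq j$. Then*
$$|\mathbb E_\nu f-m|\le\frac{2M}p\,(b+\Lambda).$$

**Proof.** We use the domination argument of Newman (1980). By Lemma 3.1(c), both functions $\sum_{j\ne i}\sqrt{\varphi_i\varphi_j}\,x_j\pm v_i(x)$ are non-decreasing. Their covariances with $x_i$ are therefore non-negative, so
$$|\mathrm{Cov}_\nu(x_i,v_i)|\le\sum_j\Gamma_{ij}\sqrt{\varphi_i\varphi_j}.$$
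By parts (a) and (b),
$$|\mathbb E_\nu f-m|\le\sum_i\Big(b\,\varphi_i+|\mathrm{Cov}_\nu(x_i,v_i)|\Big)\le(b+\Lambda)\sum_i\varphi_i .$$
Finally, $\sum_i\varphi_i\le2M/p$ by part (d). ∎

We also use the concentration of Lipschitz submodular functions, which is known from the theory of self-bounding functions (Boucheron, Lugosi and Massart, 2000; Vondrák, 2010). The form we need follows quickly from (3).

**Lemma 3.3.** *If $L_i\le a$ for all $i$, then for every $\theta\in(0,1]$,*
$$\mathbb P(|f-m|\ge\theta M)\le2\exp\big(-\theta^2M/(8a)\big).$$

**Proof.** For $|\lambda|a\le1$, inequality (2) gives $|\partial_i\rho_\lambda|\le2|\lambda|a\rho_\lambda$. Also $\sum_i\pi_i(1-\pi_i)\varphi_i\le2M$. So (3) gives $|\psi'(\lambda)|=|\mathbb E_{\nu_\lambda}f-m|\le4|\lambda|aM$, and hence $\psi(\lambda)\le2\lambda^2aM$. Apply Markov's inequality with $\lambda=\pm\theta/(4a)$. ∎

## 4 A first application: the monotone case

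For monotone targets no covariance term is needed, and $\mu$ need not be balanced. Define the *relative bias* $b_i(\lambda)=|\mathbb E_{\nu_\lambda}x_i/\pi_i-1|$.

**Proposition 4.1.** *If $f$ is monotone, then for every $\lambda\in\mathbb R$,*
$$\psi(\lambda)\le|\lambda|M\max_ib_i(\lambda)\qquad\text{and}\qquad b_i(\lambda)\le e^{|\lambda|L_i}-1 .$$

**Proof.** We have $\mathbb E_{\nu_\lambda}x_i-\pi_i=\pi_i(1-\pi_i)\mathbb E\,\partial_i\rho_\lambda$, so the second claim follows from (2). The function $\partial_i\rho_\lambda$ has constant sign, and $0\le v_i\le\varphi_i^+$. Thus (3) gives $|\mathbb E_{\nu_\lambda}f-m|\le\sum_i\varphi_i^+\pi_ib_i(\lambda)$. Conclude with Lemma 3.1(d) and (1). ∎

**Theorem 4.2.** *Suppose that $f$ is monotone and $\pi_i\ge p$ for all $i$. With probability $1-\delta$, a $(\gamma,\varepsilon)$-approximation of $f$ can be learned from random examples in time*
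$$n\log(n/\delta)\cdot p^{-O(\gamma^{-2}\log(1/(\gamma\varepsilon)))}.$$

**Proof.** For a large absolute constant $C$, set
$$\kappa=\frac\gamma{20},\quad\xi=\frac{(\gamma\varepsilon)^3}C,\quad k=\log\frac4\xi,\quad r=\Big\lceil\frac{2k}{\kappa^2}\Big\rceil+2,\quad D=\Big\lceil\frac{8r}p\Big\rceil,\quad N=(D+1)\Big(\frac{eD}r\Big)^r .$$
We grow a decision tree. A node is *abandoned*, with prediction $0$, if its path contains $r$ ones, if its depth is $D$, or if its probability is below $\xi/N$. The tree therefore has at most $N$ nodes.

*Processing a node.* At any other node, use an empirical quantile to find $q$ with $\mathbb P(f>q)\le\xi$ and $\mathbb P(f\ge q)\ge\xi/4$. If $q=0$, stop and predict $0$. Otherwise let $g=\min(f,q)$, which is monotone and submodular, and let $\lambda=k/(\kappa q)$. Estimate all the relative biases $b_i(\pm\lambda)$ of $g$ to within $\kappa$.

If the estimate for some $i$ is at least $2\kappa$, branch on $x_i$. Truncation does not increase Lipschitz constants, so Proposition 4.1 gives
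$$L_i\ge\frac{\log(1+\kappa)}\lambda\ge\frac{\kappa^2q}{2k}.\tag{4}$$

Otherwise, stop and predict $q$. In this case $\mathbb Ee^{\pm\lambda(g-\mathbb Eg)}\le e^{3\kappa\lambda q}$ by Proposition 4.1. Since $\mathbb P(g=q)\ge e^{-k}=e^{-\kappa\lambda q}$, the plus sign gives $\mathbb Eg\ge(1-4\kappa)q$. The minus sign gives $\mathbb P(g<\mathbb Eg-4\kappa q)\le e^{-k}$. Hence $(1-8\kappa)q\le f\le q$ with conditional probability at least $1-2\xi$. On that event the prediction is within a factor $1+\gamma$.

*Few paths contain $r$ ones.* Follow a fresh $x\sim\mu$ down the tree. Let $i_t$ and $q_t$ be the coordinate and the quantile at step $t$. Call the step *bad* if $x_{i_t}=1$ and $f(x^{i_t\to0})>q_t$. Given the past, these two events are independent, and the second has probability at most $\xi$ by monotonicity. A path has at most $r$ ones, so the expected number of bad steps is at most $r\xi$.

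Suppose the path has $r$ ones. Among those steps, let $t$ have the smallest $q_t$. Starting from $\mathbf 0$, switch on the other $r-1$ coordinates in their order along the path. By submodularity and (4), each adds at least $\kappa^2q_t/(2k)$. Hence
$$f(x^{i_t\to0})\ge(r-1)\frac{\kappa^2q_t}{2k}>q_t,$$
and step $t$ is bad. So a path has $r$ ones with probability at most $r\xi$.

*Error and cost.* Each step reveals a one with probability at least $p$. By Chernoff's bound, a path reaches depth $D$ with fewer than $r$ ones with probability at most $e^{-pD/8}\le\xi$. Nodes abandoned for having small probability have total mass at most $\xi$. The total error is therefore at most $(r+4)\xi\le\varepsilon$.

By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $(e^{k/\kappa}/(\kappa p))^{O(1)}\log(nN/\delta)$ examples in a subcube make all its estimates correct with probability $1-\delta/(2N)$. We collect them by rejection, at an overhead of $O(N/\xi)$. Since $N=p^{-O(r)}$, the running time follows. ∎

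## 5 Learning without monotonicity

For general targets, biases are not enough. For a cut function under the uniform distribution, every $\nu_\lambda$ is unbiased by symmetry. Truncation also no longer preserves submodularity. Throughout this section, $\mu$ is $p$-balanced.

We first bound how often one can branch on a large Lipschitz constant. The argument follows the decompositions of Gupta et al. (2011) and Feldman, Kothari and Vondrák (2013).

**Lemma 5.1.** *Reveal coordinates of $x\sim\mu$ adaptively, each time choosing one with $L_i\ge a$ in the current subcube. For any integer $D\ge4M/(pa)$, the probability that at least $D$ steps are made is at most $e^{-pD/8}$.*

**Proof.** If $\partial_if\ge a$ at the bottom of the current subcube, call the step successful when $x_i=1$. Otherwise $\partial_if\le-a$ at its top, and we call the step successful when $x_i=0$. Each step succeeds with conditional probability at least $p$.

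Starting from $\mathbf 0$, switch on the successful coordinates of the first kind in order. By submodularity, each increases $f$ by at least $a$, so there are at most $M/a$ of them. Starting from $\mathbf 1$ gives the same bound for the second kind. Thus $D$ steps contain at most $2M/a\le pD/2$ successes, and Chernoff's bound applies. ∎

Positive association is available only for negative tilts. The next result shows that these control both tails.

**Proposition 5.2.** *Let $s\ge1$, $\theta\in(0,1)$, $D=\lceil32s/(p\theta^2)\rceil$ and $\lambda=D\log(1/p)/(\theta M)$. If $\psi(-\lambda)\le\lambda\theta M$, then*
$$\mathbb P\big(|f-m|>3\theta M/p^2\big)\le3e^{-s}.$$

**Proof.** Consider a subcube with at most $D$ fixed coordinates, and let $m'$ be the mean of $f$ on it. The subcube has probability at least $p^D$. Jensen's inequality gives $p^De^{-\lambda(m'-m)}\le e^{\lambda\theta M}$, that is, $m'\ge m-2\theta M$.

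So for every set $J$ of at most $D$ coordinates, $\mathbb E[f\mid x_J]-(m-2\theta M)$ is a non-negative submodular function of $x_J$ with mean $2\theta M$. By Lemma 2.3 it is at most $2\theta M/p^2$. Every such subcube therefore has $|m'-m|\le2\theta M/p^2$.

Now let $a=\theta^2M/(8s)$, and reveal coordinates with $L_i\ge a$ for as long as any exist. By Lemma 5.1, this takes fewer than $D$ steps with probability at least $1-e^{-s}$. On the final subcube, Lemma 3.3 gives $|f-m'|<\theta M$ with conditional probability at least $1-2e^{-s}$. ∎

When the exponential moment is large, we can find a coordinate on which to branch.

**Proposition 5.3.** *Suppose that $M$, $\lambda>0$ and $\theta\in(0,1)$ are given, and that $\psi(-\lambda)\ge\lambda\theta M$. With probability $1-\delta$, one can find from random examples a coordinate with*
$$L_i\ge\frac{(p\theta)^2}{512\,\lambda},$$
*in time $(n/(p\theta))^{O(1)}\exp\big(O(\lambda M/(p^2\theta))\big)\log(1/\delta)$.*

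The proof is in Appendix B.1. It increases $\log\mathbb E_{\mu_z}e^{-\lambda f}$, minus a quadratic penalty, by small moves of $z$. A large partial derivative certifies a large $L_i$. When there is none, Theorem 3.2 supplies a direction of positive curvature, so the search cannot stall.

We now combine the two propositions. From here on, $\kappa=\gamma/10$.

**Definition 5.4.** The function $f$ is *$s$-flat* if $\mathbb P(|f-m|>\kappa m)\le3e^{-s}$.

**Proposition 5.5.** *There is a number $A=C_p\gamma^{-5}\ge1$ with the following property. Given an integer $k\ge1$, one can compute from random examples a* rank *$r\in\{0,\dots,k\}$, and a coordinate $i$ when $r<k$, such that with probability $1-\delta$:*

- *$f$ is $r$-flat, and $r=k$ if $m=0$;*
- *if $r<k$, then $L_i\ge\max f/(A(r+1))$.*

*The running time is $n^{O(1)}\exp(C_p\gamma^{-4}k)\log(1/\delta)$.*

**Proof.** Let $\theta=\kappa p^4/6$. Since $f\le m/p^2$, an empirical mean gives $\hat m$ with $|\hat m-m|\le\theta m/8$. If $\hat m=0$, return $r=k$. Otherwise set $M=3\hat m/(2p^2)$, so that $\max f\le M\le2m/p^2$.

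For $s=1,\dots,k$ in turn, let $\lambda_s$ be the value of $\lambda$ in Proposition 5.2. It satisfies $\lambda_sM\le C_p\gamma^{-3}s$. Estimate $\psi(-\lambda_s)$ to within $\lambda_s\theta M/4$. This fits within the time bound because $e^{-\lambda_sf}\in[e^{-\lambda_sM},1]$. Say that level $s$ *passes* if the estimate is at most $3\lambda_s\theta M/4$.

If level $s$ passes, then $f$ is $s$-flat by Proposition 5.2, since $3\theta M/p^2\le\kappa m$. If every level passes, return $r=k$. Otherwise let $s$ be the first level to fail, and return $r=s-1$. (Every function is $0$-flat.) Here $\psi(-\lambda_s)\ge\lambda_s\theta M/2$. Proposition 5.3, applied with $\theta/2$, finds a coordinate with
$$L_i\ge\frac{(p\theta)^2}{2048\,\lambda_s}\ge\frac M{As}.\qquad∎$$

Call a decision tree *valid* if every node has a rank satisfying the conclusions of Proposition 5.5, the nodes of rank $k$ are its leaves, and every other node branches on its coordinate $i$.

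Lemma 5.1 does not directly bound the depth of such a tree, because the scale of $f$ can fall many times along a path. Paying order $k$ steps for each fall would give depth of order $k^2$, and only a quasi-polynomial learner. The ranks avoid this loss. At a low rank the branching makes fast progress, and after a high rank a fall is unlikely.

**Lemma 5.6.** *Let $s_0=\lceil2\log(400/p^2)\rceil$, and let $k=2^Js_0$ for an integer $J\ge0$. In a valid tree, the path of $x\sim\mu$ has length at most $D^*=C_pAk$ with probability at least $1-e^{-k}$.*

The proof is in Appendix B.2. Our main result follows.

**Theorem 5.7.** *Let $\mu$ be $p$-balanced and let $f$ be any non-negative submodular function. With probability $1-\delta$, a $(\gamma,\varepsilon)$-approximation of $f$ can be learned from random examples in time*
$$n^{O(1)}\,(1/\varepsilon)^{C_p\gamma^{-5}}\log(1/\delta),$$
*where the exponent of $n$ is an absolute constant.*

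**Proof.** Let $k$ be the smallest number of the form $2^Js_0$ with $k\ge\log(4/\varepsilon)$. Grow a tree to depth $D^*$ by applying Proposition 5.5 at each node, with fresh examples. At each leaf of rank $k$, compute $\hat m$ with $|\hat m-m|\le\kappa m$, and predict $h=\hat m(1+\kappa)/(1-\kappa)$. Predict $0$ elsewhere.

There are at most $2^{D^*+1}$ nodes, each of probability at least $p^{D^*}$. Rejection sampling and a union bound therefore make all calls and estimates correct with probability $1-\delta$, within the stated time. On this event, the tree is the top part of a valid tree.

By Lemma 5.6, a fresh $x$ reaches a leaf of rank $k$ with probability at least $1-e^{-k}$. There, $|f(x)-m|\le\kappa m$ with conditional probability at least $1-3e^{-k}$. When both events hold,
$$f(x)\le h\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^2f(x)\le(1+\gamma)f(x).$$
The error is at most $4e^{-k}\le\varepsilon$. ∎

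**Remark 5.8.** It is enough to know $p$. Suppose the learner uses $T$ examples. Estimate $\pi$ by some $\hat\pi$ in the permitted range with $\|\hat\pi-\pi\|_1\le\varepsilon\delta/T$, and run the learner designed for $\mu_{\hat\pi}$. The distribution of its sample changes by at most $\delta$ in total variation, and its error changes by at most $\varepsilon$. The extra cost is polynomial in $n$, $T$, $1/\varepsilon$ and $1/\delta$.

## 6 The cost of small marginals

We now show that the exponent of $1/\varepsilon$ must grow as $p\to0$ for statistical query learners (Kearns, 1998). Such a learner submits functions $q:\{0,1\}^n\times\mathbb R\to[-1,1]$. For each one it receives some number within a tolerance $\tau$ of $\mathbb E\,q(x,f(x))$.

**Theorem 6.1.** *There are absolute constants $c,p_0,\varepsilon_0>0$ such that the following holds. Let $p\le p_0$, $\varepsilon\le\varepsilon_0$, $\gamma<1/2000$, $n\ge\log(1/\varepsilon)/p$ and $\pi=(p,\dots,p)$. Suppose that a learner makes $Q$ statistical queries of tolerance $\tau$ and, for every non-negative monotone submodular target, outputs a $(\gamma,\varepsilon)$-approximation with probability at least $2/3$. Then*
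$$Q/\tau^2\ge p^{-c\log(1/\varepsilon)}.$$

Taking $p=\log(1/\varepsilon)/n$ and $\varepsilon=1/n$ gives a lower bound of $n^{\Omega(\log n)}$.

The construction hides a planted constraint satisfaction problem, in the sense of Feldman, Perkins and Vempala (2018), inside a strictly concave function. Concavity was used to absorb a perturbation in a similar way by Feldman, Kothari and Vondrák (2013).

Let $s$ be the largest multiple of $20$ with $8^{-s}>2\varepsilon$, and let $d=s/10$. For small $\varepsilon_0$ we have $s\ge40$. Fix a binary linear code of length $s$ and dimension $s/2$ whose distance and dual distance are both at least $d$. Such a code exists, since a random subspace fails with probability at most $2\cdot2^{0.47s}\,2^{-s/2}<1$. View it as a multiplicative subgroup $K\subset\{\pm1\}^s$, and define
$$G(w)=\sum_{y\in K}\Big(\frac{\langle w,y\rangle}s-\frac9{10}\Big)_+^2,\qquad w\in[-1,1]^s .$$

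Take disjoint blocks $B_1,\dots,B_s$ of $\lfloor1/p\rfloor$ coordinates each. Identify $x$ with a set, and let $n_j=|x\cap B_j|$. Given hidden signs $\sigma\in\{\pm1\}^n$, let $w_j^\sigma(x)=\sigma_i$ if $x\cap B_j=\{i\}$, and $w_j^\sigma(x)=0$ if $n_j\ne1$. Set
$$u(x)=\frac1s\sum_{j=1}^s(1-2^{-n_j}),\qquad f_0=3u-u^2,\qquad f_\sigma=f_0+\frac1{16}G(w^\sigma).$$

**Lemma 6.2.** *Every $f_\sigma$ is non-negative, monotone and submodular.*

**Proof.** Non-negativity is clear. Distinct $y,y'\in K$ satisfy $\langle w,y+y'\rangle\le\frac95s$, so at most one term of $G$ is non-zero at any point. Hence $|\partial G/\partial w_j|\le1/(5s)$, and this derivative is $(2/s^2)$-Lipschitz in each coordinate.

Adding an element to block $j$ increases $u$ by $a_j=2^{-n_j-1}/s$. If $n_j\ge2$, it leaves $w^\sigma$ unchanged. If $n_j\le1$, it changes $w^\sigma_j$ by $1$ in absolute value, and $a_j\ge1/(4s)$. The map $u\mapsto3u-u^2$ is concave with slope at least $1$ on $[0,1]$. So $f_0$ increases by at least $a_j$, while $G/16$ changes by at most $1/(80s)$, and only when $n_j\le1$. This proves monotonicity.

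For two elements in different blocks $j$ and $l$, the second difference of $f_0$ is $-2a_ja_l$. That of $G/16$ vanishes unless $n_j,n_l\le1$. In that case it is at most $1/(8s^2)\le2a_ja_l$.

For two elements in the same block $j$, the successive increments of $u$ are $a_j$ and $a_j/2$. So the second difference of $f_0$ is at most $-a_j/2$. That of $G/16$ vanishes unless $n_j\le1$. In that case it is at most $1/(40s)\le a_j/2$. ∎

We compare the examples with a reference distribution that does not depend on $\sigma$. Draw $x\sim\mu$ and let $U(x)=\{j:n_j=1\}$. Draw $w$ with independent uniform signs on $U(x)$ and zeros elsewhere, and assign the label $f_0(x)+G(w)/16$. Write $\mathbb E_0$ for expectation under this distribution.

**Lemma 6.3.** *For every query $q$ and uniformly random $\sigma$,*
$$\mathbb E_\sigma\big(\mathbb E\,q(x,f_\sigma(x))-\mathbb E_0q\big)^2\le p^d .$$

**Proof.** For fixed $x$, take the Fourier expansion in the signs on $U(x)$:
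$$q\big(x,f_0(x)+G(w)/16\big)=\sum_{S\subseteq U(x)}q_S(x)\prod_{j\in S}w_j .$$
Set $q_S(x)=0$ for $S\not\subseteq U(x)$. By Parseval's identity, $\sum_Sq_S(x)^2\le1$. The function $G$ is invariant under coordinatewise multiplication by elements of $K$. So $q_S$ vanishes unless $S$ is the support of a dual codeword. In particular it vanishes for $0<|S|<d$.

Let $I$ consist of one element from each block indexed by $S$, and let $E_I$ be the event that $x$ agrees with $I$ on those blocks. Since $\mathbb E_0q=\mathbb Eq_\emptyset$,
$$\mathbb E\,q(x,f_\sigma(x))-\mathbb E_0q=\sum_{|S|\ge d}\ \sum_I\mathbb E[q_S\mathbf 1_{E_I}]\prod_{i\in I}\sigma_i .$$
The monomials in $\sigma$ are orthonormal, and $\mathbb P(E_I)\le p^{|S|}$. For fixed $S$ the events $E_I$ are disjoint. By the Cauchy–Schwarz inequality, the second moment is at most
$$\sum_{|S|\ge d}\ \sum_I\mathbb P(E_I)\,\mathbb E[q_S^2\mathbf 1_{E_I}]\le p^d\sum_S\mathbb Eq_S^2\le p^d.\qquad∎$$

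**Proof of Theorem 6.1.** We first show that every hypothesis $h$ has error at least $8^{-s}$ under the reference distribution. With probability at least $(2e)^{-s}$, all $n_j$ equal $1$, and then $f_0(x)=5/4$.

If $w\in K$, the label is $5/4+1/1600$. If $w$ lies in the coset of $K$ obtained by flipping $s/20$ fixed positions, then it is at distance at least $s/20$ from $K$, and the label is $5/4$. Each case has conditional probability $2^{-s/2}$. The ratio of these labels is $1+1/2000$, so $h(x)$ is wrong for at least one of them. The error is therefore at least $(2e\sqrt2)^{-s}\ge8^{-s}$.

Fix the learner's random seed, and answer each query $q$ by $\mathbb E_0q$. The resulting queries and hypothesis do not depend on $\sigma$. By Lemma 6.3 and Chebyshev's inequality, all answers are legal for $f_\sigma$ except with probability $Qp^d/\tau^2$.

Now apply the lemma to the indicator that $h$ is wrong. It shows that $h$ has error at least $8^{-s}/2>\varepsilon$ on $f_\sigma$, except with probability $4\cdot64^sp^d$. For $p\le2^{-70}$, this probability is below $1/3$. Against the oracle that returns $\mathbb E_0q$ whenever it is legal, success with probability $2/3$ thus requires $Qp^d/\tau^2\ge1/3$. Since $d=\Omega(\log(1/\varepsilon))$, the theorem follows. ∎

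**Remark 6.4.** All singletons in the blocks have the same value. After rescaling, each $f_\sigma$ is $1$-Lipschitz with smallest non-zero value $1$, so the lower bound holds under the assumptions of Balcan and Harvey. The obstruction is computational: the family has at most $2^n$ members, so exhaustive search learns it from $O(n/\varepsilon)$ examples.

**Remark 6.5.** The learner of Theorem 4.2 uses its examples only through averages and quantiles. When labels have polynomially many bits, quantiles can be found by binary search, and it becomes a statistical query learner. For fixed $\gamma<1/2000$, the exponents in Theorems 4.2 and 6.1 agree up to a constant factor.

## 7 Conclusion

Under balanced product distributions, non-negative submodular functions are PMAC-learnable in polynomial time within every fixed factor above one. With small marginals, statistical query learners need superpolynomial resources for factors close to one.

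We have not determined whether some larger constant factor is achievable in polynomial time under all product distributions. We have also not optimised the exponent $\gamma^{-5}$, or the dependence on $p$ for non-monotone targets.

## A Existing work

### A.1 Feldman and Vondrák, 2016

Their Theorem 1.4 learns a $(\gamma,\varepsilon)$-approximation of any non-negative submodular function from uniform examples in time $\tilde O(n^2)\,2^{\tilde O(1/(\gamma\varepsilon)^2)}$. It applies an additive junta learner recursively.

For every fixed $\gamma$, Theorem 5.7 makes the dependence on $1/\varepsilon$ polynomial. Their bound remains better when $\varepsilon$ is constant and $\gamma\to0$. For monotone targets, Theorem 4.2 keeps their $\tilde O(\gamma^{-2})$ exponent as well.

### A.2 Gupta et al., 2011, and Feldman, Kothari and Vondrák, 2013

These papers decompose a submodular function into Lipschitz pieces and obtain additive guarantees. Computing the decomposition directly uses value queries, since $L_i$ is attained at the bottom or top of a subcube. Propositions 4.1 and 5.3 find the required coordinates from random examples.

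The second paper also shows that $\ell_1$ error $\alpha$ requires $2^{\Omega(\alpha^{-2/3})}$ examples for monotone targets with values in $[0,1]$. Taking $\varepsilon=\gamma$ shows that the dependence on $1/\gamma$ in our theorems cannot be made polynomial.

## B Proofs

### B.1 Proof of Proposition 5.3

Set
$$\beta=\frac{p\theta}4,\qquad\eta=\frac{\beta^2}{16},\qquad B=\frac{2\sqrt n}p,\qquad\tau=\frac{\beta^2}{16B^3}.$$
On the box $\|z-\pi\|_\infty\le\beta/2$, which lies in $[p/2,1-p/2]^n$, define
$$Z(z)=\mathbb E_{\mu_z}e^{-\lambda f},\qquad\ell=\log Z,\qquad\Psi(z)=\ell(z)-\beta\|z-\pi\|_2^2 .$$

*Derivatives.* Let $\nu$ be the measure proportional to $e^{-\lambda f}\mu_z$, and let $V_i=z_i(1-z_i)\le1/4$. Since $\partial\log\mu_z(x)/\partial z_i=(x_i-z_i)/V_i$ and $Z$ is multilinear,
$$\partial_i\ell=\frac{\mathbb E_\nu x_i-z_i}{V_i},\qquad\partial_i\partial_j\ell=\frac{\mathrm{Cov}_\nu(x_i,x_j)}{V_iV_j}\quad(i\ne j),\qquad\partial_i^2\ell=-(\partial_i\ell)^2.\tag{5}$$
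By (2), $|\partial_i\ell|\le e^{\lambda L_i}-1$. Hence
$$|\partial_i\ell(z)|\ge\eta\quad\Longrightarrow\quad L_i\ge\frac\eta{2\lambda}=\frac{(p\theta)^2}{512\,\lambda}.\tag{6}$$
In the box, $|x_i-z_i|/V_i\le2/p$. So the $j$th derivative of $Z$ along a unit vector is at most $B^jZ$ in absolute value. The second and third derivatives of $\ell$ along that vector are therefore bounded by $2B^2$ and $6B^3$.

*A direction of positive curvature.* Suppose that $z$ is in the box, that $\Psi(z)\ge\Psi(\pi)$, and that $\|\nabla\ell(z)\|_\infty\le3\eta$. We claim that $\nabla^2\ell(z)$ has an eigenvalue of at least $15\beta$.

The identity $\ell(z)=-\lambda\mathbb E_\nu f-\mathrm{KL}(\nu\|\mu_z)$ and the hypothesis on $\psi$ give
$$-\lambda\mathbb E_\nu f\ge\ell(z)\ge\ell(\pi)\ge-\lambda(m-\theta M).$$
Thus $m-\mathbb E_\nu f\ge\theta M$. The measure $\nu$ is positively associated by Theorem 2.2, so Theorem 3.2 yields $b+\Lambda\ge2\beta$. By (5), $b\le\beta/2+3\eta/4\le\beta$. Hence $\Lambda\ge\beta$.

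Let $y$ be a unit eigenvector of $\Gamma$ for $\Lambda$, and put $w_i=V_iy_i$. Then $\|w\|_2^2\le1/16$, and (5) gives
$$w^\top\nabla^2\ell\,w=\Lambda-\sum_iw_i^2(\partial_i\ell)^2\ge(16\beta-9\eta^2)\|w\|_2^2\ge15\beta\|w\|_2^2 .$$
This proves the claim.

*The search.* Start at $z=\pi$. In each round, estimate $\nabla\ell(z)$ to within $\eta$ in each coordinate, and $\nabla^2\ell(z)$ to within $\beta$ in operator norm. Then apply the first rule that fits.

1. If the estimate of some $|\partial_i\ell|$ is at least $2\eta$, return $i$.
2. If $|z_i-\pi_i|\ge\beta/4$ for some $i$, move $z_i$ towards $\pi_i$ by $\tau$.
3. Otherwise, find a unit vector $w$ whose Rayleigh quotient for the estimated Hessian is within $\beta$ of the maximum. Estimate $\Psi(z\pm\tau w)$ to within $\beta\tau^2$, and move to the point with the larger estimate.

Assume that all estimates are correct. Rule 1 then returns a suitable coordinate by (6). If it does not apply, then $\|\nabla\ell\|_\infty\le3\eta$. Since $\tau\le\beta/4$, rules 2 and 3 keep $z$ in the box. We show by induction that each increases $\Psi$ by at least $\beta\tau^2$, which also maintains $\Psi(z)\ge\Psi(\pi)$.

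Under rule 2, the derivative of $\Psi$ in the direction of the move is at least $\beta^2/2-3\eta\ge\beta^2/4$. The gain is at least
$$\beta^2\tau/4-(B^2+\beta)\tau^2\ge\beta\tau^2 .$$

Under rule 3, the claim gives $w^\top\nabla^2\ell\,w\ge12\beta$, and so $w^\top\nabla^2\Psi\,w\ge10\beta$. By Taylor's formula,
$$\tfrac12\big(\Psi(z+\tau w)+\Psi(z-\tau w)\big)-\Psi(z)\ge5\beta\tau^2-B^3\tau^3\ge4\beta\tau^2 .$$
After allowing for estimation error, the gain is at least $2\beta\tau^2$.

Finally, $\Psi\le0$ and $\Psi(\pi)\ge-\lambda M$. So rule 1 applies after at most $\lambda M/(\beta\tau^2)$ moves.

*Estimation.* Every iterate satisfies $\beta\|z-\pi\|_2^2\le\lambda M$, and every trial point is within distance $\tau$ of an iterate. At all these points, the importance weight $W=\mu_z/\mu$ satisfies
$$\mathbb EW^2=\prod_i\Big(1+\frac{(z_i-\pi_i)^2}{\pi_i(1-\pi_i)}\Big)\le\exp\Big(\frac{2\|z-\pi\|_2^2}p\Big)\le\exp\Big(1+\frac{4\lambda M}{p\beta}\Big).$$
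Each of $Z$, $\partial_iZ$ and $\partial_i\partial_jZ$ is the expectation under $\mu$ of $We^{-\lambda f}$ times a known function bounded by $4/p^2$. Since $Z\ge e^{-\lambda M}$, additive accuracy $e^{-\lambda M}(p\theta/n)^{O(1)}$ in these quantities suffices for every estimate above. Median-of-means estimators on fresh examples, with a union bound over all rounds, achieve this in the stated time. ∎

### B.2 Proof of Lemma 5.6

Let $u$ be a node with mean $m_u>0$. Along the random path below $u$, the conditional means form a martingale. By Lemma 2.3 it takes values in $[0,m_u/p^2]$. Say that a *fall from $u$* occurs if one of these means is below $m_u/2$.

Stopping at the first fall or at a leaf gives $m_u\le m_u/2+\mathbb P(\text{no fall})\,m_u/p^2$. Hence
$$\mathbb P(\text{fall from }u)\le1-p^2/2.\tag{7}$$
At the node where a fall first occurs, Markov's inequality shows that $f<3m_u/4$ with conditional probability at least $1/3$. Since $\kappa\le1/4$, if $f$ is $s$-flat at $u$ then
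$$\mathbb P(\text{fall from }u)\le9e^{-s}.\tag{8}$$

Let $s_j=2^js_0$ and $R=\lceil8A/p^3\rceil$. For the analysis only, divide the path into *attempts*, each consisting of phases $j=0,\dots,J$. Suppose that phase $j$ starts at node $u$. At each node, beginning with $u$:

- if the rank is at least $s_j$, the phase succeeds, and the next phase starts at that node;
- otherwise, if the mean is below $m_u/2$ or the phase has made $Rs_j$ steps, the attempt fails, and a new attempt starts at that node;
- otherwise, the path makes one more step.

Success in phase $J$ means that a leaf has been reached. Every failed attempt makes at least one step, so this eventually happens.

Each step of phase $j$ is made from a node with rank below $s_j$ and mean at least $m_u/2$. Its coordinate therefore has $L_i\ge m_u/(2As_j)$. By Lemma 5.1 with $M=m_u/p^2$, the phase makes $Rs_j$ steps with probability at most $e^{-pRs_j/8}\le e^{-s_j}$.

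By (7), phase $0$ fails with probability at most $1-p^2/2+e^{-s_0}\le1-0.49p^2$. A phase $j\ge1$ starts at a node of rank at least $s_j/2$. By (8), it fails with probability at most $10e^{-s_j/2}$. An attempt that ends in phase $j$ makes at most $2Rs_j$ steps.

Let $\zeta=p^2/(32Rs_0)$, so that $2\zeta R\le1/4$. Conditionally on its starting node, the length $T$ of an attempt satisfies
$$\begin{aligned}\mathbb E\big[e^{\zeta T}\mathbf 1\{\text{failure}\}\big]&\le(1-0.49p^2)\,e^{p^2/16}+10\sum_{j\ge1}e^{-s_j/4}\\&\le1-0.36p^2+20e^{-s_0/2}\\&\le1-p^2/4 .\end{aligned}$$
Let $T_{\rm fail}$ be the total length of the failed attempts. Summing over their number and conditioning successively gives
$$\mathbb Ee^{\zeta T_{\rm fail}}\le\sum_{l\ge0}(1-p^2/4)^l=4/p^2 .$$
The successful attempt makes at most $2Rk$ steps. By Markov's inequality, with probability at least $1-e^{-k}$ the whole path has length at most
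$$2Rk+\frac{k+\log(4/p^2)}\zeta\le C_pAk.\qquad∎$$
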